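# Inference for Value-Search Decision Lists and Trees: An Instability Bound, and a Transition near $n^{1/7}$ Thresholds for Two Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision lists and trees are popular treatment regimes because their thresholds can be read as clinical cut-offs. They are often fitted by maximizing the augmented inverse probability weighting (AIPW) estimator of the value. We study this maximizer when its number $K$ of thresholds may grow with the sample size $n$. Throughout, we assume bounded outcomes, a smooth model and sufficiently accurate cross-fitted nuisance estimates.

We first show that accuracy forces instability. Suppose that the optimal regime is linear and involves at least two covariates, that the log covariate density has bounded first and second derivatives, and that $K^2\log n=o(n)$. For small $r\ge K^{-2}$, a fitted rule with regret at most $r$ disagrees with an independent replicate on a fraction of patients of order at least $\min\{K^{-1},(nr^2)^{-1/3}\}$.

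For two covariates on a rectangle with a smooth monotone decision boundary that does not join two corners, the same bound holds and is attained. If $K\to\infty$ through values of a suitable parity and $K^7\log^{12}K=o(n)$, the threshold errors are jointly approximated by the maximizer of a chain of Brownian motions with a quadratic drift. Their size is $K^{4/3}n^{-1/3}$, and the regret relative to the best rule in the class has exact order $(K/n)^{2/3}\log K$. This yields confidence intervals for interior thresholds that need no Hessian estimate. When $n^{1/7}\lesssim K\ll(n/\log n)^{1/4}$, the fitted rule still has asymptotically the smallest regret in its class, but its thresholds are no longer reproducible.

## 1 Introduction

A treatment regime maps a patient's characteristics to a treatment, and its value is the mean outcome when the population follows it. Value search estimates the value of every regime in a class, usually by AIPW, and returns the maximizer (Zhang et al., 2012; Kitagawa and Tetenov, 2018). The class is chosen to be interpretable. The usual choices are linear rules, decision lists (Zhang et al., 2015, 2018) and trees (Athey and Wager, 2021; Zhou et al., 2023).

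To interpret a fitted rule, one needs to know how much of it would survive in a new sample. For linear regimes, Cheng and Yang (2024) derive a cube-root limit law of the type of Kim and Pollard (1990), and they apply the bootstrap of Cattaneo et al. (2020). They name inference for decision lists as an open problem. A single split has cube-root asymptotics (Bühlmann and Yu, 2002; Banerjee and McKeague, 2007). For larger rules there are upper bounds on regret or risk, in the papers above and in Xu et al. (2026). We know of no distribution theory for optimized lists or trees of growing size.

A new phenomenon appears in that setting. A list approximates an oblique decision boundary by a staircase, and a staircase can slide along the boundary at almost no cost. Heuristically, sliding a rule of regret $r$ by a distance $u$ changes its value by about $ru^2$. It also reassigns a fraction $u$ of the patients, which changes the estimated value by about $(u/n)^{1/2}$. The two effects balance at $u=(nr^2)^{-1/3}$. With two covariates $r\asymp K^{-2}$, so $u\asymp K^{4/3}n^{-1/3}$. This is $K$ times the error suggested by moving one threshold at a time, and it reaches the spacing $1/K$ between thresholds at $K\asymp n^{1/7}$.

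We make this picture rigorous.

- In any fixed dimension, we prove a lower bound on the instability of value search in terms of its regret. The bound holds at each fixed distribution satisfying our assumptions.
- For two covariates, we approximate the joint law of all $K$ fitted thresholds and find the exact orders of their errors and of the regret. This locates the transition at $n^{1/7}$, up to a logarithmic factor.
- Below the transition, we obtain asymptotically exact confidence intervals for interior thresholds.

The Gaussian chain that appears is known in probability as a curve in a Brownian potential. For constant noise variance, the orders of its height and energy were obtained, in closely related forms, by Dembin et al. (2025) and Otto et al. (2025). We give a short proof of what we need, which includes varying variances and control of all near-maximizers.

Section 2 gives the setup. Section 3 states the theorems and the interval algorithm, and Section 4 discusses limitations. The proofs are in the Supplementary Material.

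## 2 Background

We observe $n$ independent copies of $(\tilde X,A,Y)$, consisting of covariates, a binary treatment and an outcome. The potential outcomes are $Y(0)$ and $Y(1)$. A regime $d$ may use a subvector $X\in\mathbb R^l$ of $\tilde X$, which has density $f$. The distribution does not change with $n$. Let $e(\tilde X)=P(A=1\mid\tilde X)$ and $\mu_a(\tilde X)=E(Y\mid\tilde X,A=a)$.

**Assumption 1.** $Y=Y(A)$ is bounded, $\{Y(0),Y(1)\}$ is independent of $A$ given $\tilde X$, and $e$ is bounded away from 0 and 1.

The AIPW score is
$$\Gamma=\mu_1-\mu_0+\frac{A(Y-\mu_1)}{e}-\frac{(1-A)(Y-\mu_0)}{1-e}.$$
The treatment effect is $\tau(x)=E(\Gamma\mid X=x)$, and the value is $V(d)=EY(0)+E\{\Gamma d(X)\}$. The optimal regime is $d^{\rm opt}=I(\tau>0)$. Define the regret and the disagreement by
$$R(d)=V(d^{\rm opt})-V(d)=\int|\tau|f\,I(d\ne d^{\rm opt}),\qquad \rho(d,d')=P\{d(X)\ne d'(X)\}.$$

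**Assumption 2.** $\operatorname{Var}(\Gamma\mid X)$ is bounded away from zero. Moreover, $\Gamma=\gamma(X,\omega)$ for a random element $\omega$ with conditional density $p(\omega\mid x)$, where $\gamma$ is bounded, and $\gamma$ and $\log p$ are Lipschitz in $x$ uniformly in $\omega$.

For example, let $\tilde X=X$ and let $e,\mu_0,\mu_1$ be Lipschitz. Assumption 2 then holds for an independent, bounded, nondegenerate additive error $\varepsilon$, with $\omega=(A,\varepsilon)$. It also holds for binary $Y$ with $\mu_a$ bounded away from 0 and 1, with $\omega=(A,Y)$.

A threshold condition has the form $x_j\le c$ or $x_j>c$. Let $\mathcal D_K$ be either the class of trees with at most $K$ splits or the class of decision lists with at most $K$ threshold conditions in total. The clauses of a list may be restricted to single conditions, or may include conjunctions and disjunctions. In each case $\mathcal D_K$ produces at most $(Cn)^K$ labelings of $n$ points.

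Let $\hat\Gamma$ be the score with estimated nuisance functions, and let $\mathbb P_n$ be the empirical mean. Up to a term free of $d$, the AIPW estimator is $\hat V_n(d)=\mathbb P_n\{\hat\Gamma d(X)\}$. We study any measurable maximizer
$$\hat d\in\operatorname*{argmax}_{d\in\mathcal D_K}\hat V_n(d),\qquad K=K_n.$$

**Assumption 3.** The nuisance functions are cross-fitted over a fixed number of equal folds. The sup-norm errors $a_e$ of $\hat e$ and $a_\mu$ of $(\hat\mu_0,\hat\mu_1)$ satisfy $a_ea_\mu=o_p(n^{-3/7})$ and $a_e+a_\mu=o_p\{1/(\sqrt K\log n)\}$.

Errors of order $n^{-1/4}$ suffice when $K=o(\sqrt n/\log^2n)$.

Constants $c,C>0$ depend only on the distribution and may change from line to line. We write $U_n\asymp_p u_n$ when both $U_n/u_n$ and $u_n/U_n$ are $O_p(1)$.

## 3 Methods

### 3.1 Theorems

#### 3.1.1 Instability of accurate lists and trees

We consider two models.

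**Assumption 4** (linear regime). We have $l\ge2$, $f>0$ on $\mathbb R^l$, and $\tau(x)=(\beta_0+\beta^{\rm T}x)w(x)$ with $w>0$ and $\beta_1\beta_2\ne0$. The first and second derivatives of $\log f$ and $\log w$ are bounded.

This covers, for instance, multivariate $t$ covariates with $\tau(x)=\tanh(\beta_0+\beta^{\rm T}x)$.

**Assumption 5** (two covariates). $X$ takes values in a compact rectangle $I_1\times I_2$, on which
$$\tau(x)f(x)=\{\zeta_2(x_2)-\zeta_1(x_1)\}w(x).$$
The functions $f,w,\zeta_1',\zeta_2'$ are positive and infinitely differentiable. The ranges $\zeta_1(I_1)$ and $\zeta_2(I_2)$ overlap in an interval of positive length but are not equal.

Thus the decision boundary is a smooth increasing curve that does not join two corners. A decreasing boundary becomes increasing when one covariate is reflected. After such a reflection, the covariate law and treatment effect in the simulation of Cheng and Yang (2024) are of this form.

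**Theorem 1.** *Suppose that Assumptions 1–3 hold, together with Assumption 4 or Assumption 5. There is $r_0>0$ such that the following holds. Let $K^2\log n=o(n)$ and $K^{-2}\le r_n\le r_0$, and put*
$$t_n=\min\{K^{-1},(nr_n^2)^{-1/3}\}.$$
*Then*
$$\lim_{\epsilon\downarrow0}\limsup_{n\to\infty}\ \sup_d\ P\{R(\hat d)\le r_n,\ \rho(\hat d,d)\le\epsilon t_n\}=0,$$
*where the supremum is over all nonrandom regimes $d$.*

One may take $d$ to be a best rule in $\mathcal D_K$. By conditioning, one may also take it to be the rule $\hat d'$ fitted in an independent study.

#### 3.1.2 Asymptotic distribution of the estimated thresholds

Lists and trees are equivariant under increasing transformations of each covariate, which lets us put Assumption 5 in a normal form. First replace $x_j$ by $\zeta_j(x_j)$, so that $\tau f=(x_2-x_1)w$ with a new smooth positive $w$. Next apply one smooth increasing map $\Lambda$ to both covariates. This divides $w(z,z)$ by $\Lambda'(z)^3$, so we take $\Lambda'\propto w(z,z)^{1/3}$ on $I_1\cap I_2$. This is the companding transformation of quantization theory. After multiplying $Y$ by a constant, we have
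$$I_1\cap I_2=[0,1],\qquad \tau(x)f(x)=(x_2-x_1)w(x),\qquad w(z,z)=1. \tag{1}$$
We use these units from now on under Assumption 5. Orders of magnitude are the same in the original units.

Put $N=K+1$. Given $0=z_0<z_1<\dots<z_K<z_N=1$, a *staircase* is the list

> if $x_1\le z_1$ treat; else if $x_2\le z_2$ do not treat; else if $x_1\le z_3$ treat; …

or the list with the two kinds of clause interchanged. The default action is opposite to that of the last clause. Within $[0,1]^2$, a staircase has alternating labels on the diagonal squares $(z_i,z_{i+1}]^2$ and equals $d^{\rm opt}$ elsewhere.

Call $K$ *admissible* if one of the two staircases equals $d^{\rm opt}$ outside $[0,1]^2$, and denote that staircase by $d_z$. Each end of the boundary that is not a corner of the rectangle forces the label of the adjacent diagonal square. Hence at most one staircase qualifies, and either every $K$ or every $K$ of one parity is admissible.

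For $h\in\mathbb R^K$, set $h_0=h_N=0$ and define
$$\|h\|_*^2=N\sum_{i=0}^K(h_{i+1}-h_i)^2,\qquad W(h)=\frac1{\sqrt N}\sum_{i=1}^K\sigma_iB_i(h_i),\qquad Z(h)=W(h)-\tfrac12\|h\|_*^2.$$
Here the $B_i$ are independent two-sided Brownian motions, $\sigma_i^2=2q(i/N,i/N)$, and $q(x)=E(\Gamma^2\mid X=x)f(x)$. Let
$$\eta=\operatorname*{argmax}_hZ(h),\qquad m_K=E\max_hZ(h),\qquad \delta_n=N^{4/3}n^{-1/3},\qquad \Delta_n=(N/n)^{2/3}.$$

**Theorem 2.** *Suppose that Assumptions 1–3 and 5 hold, and that $K\to\infty$ through admissible values with $K^7\log^{12}K=o(n)$. For large $K$, the value has a unique maximizer in $\mathcal D_K$, which is a staircase $d_{z^*}$. With probability tending to one, $\hat d$ is a staircase $d_{\hat z}$. Moreover:*

1. *The data and the Brownian motions can be coupled so that*
$$\max_{1\le i\le K}\left|\frac{\hat z_i-z_i^*}{\delta_n}-\eta_i\right|\overset{p}{\longrightarrow}0.$$
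2. *We have $\max_i|\hat z_i-z_i^*|\asymp_p\delta_n$. If $j/N$ stays away from 0 and 1, then $|\hat z_j-z_j^*|\asymp_p\delta_n$.*
3. *We have $m_K\asymp\log K$, and*
$$V(d_{z^*})-V(\hat d)=\{\tfrac13+o_p(1)\}m_K\Delta_n,\qquad \hat V_n(\hat d)-\hat V_n(d_{z^*})=\{1+o_p(1)\}m_K\Delta_n.$$

Uniqueness and curvature of the population optimum are conclusions of the theorem. In the units (1), the drift is the same discrete Laplacian for every model. The proof also gives $E|\eta_j-\eta_k|\le C(|j-k|/N)^{1/2}$, so neighboring thresholds err together.

**Corollary 1.** *Suppose that Assumptions 1–3 and 5 hold, $K\to\infty$ and $K^4\log n=o(n)$. Then $R(\hat d)$ and $\inf_{\mathcal D_K}R$ both equal $\{1+o_p(1)\}/(6K^2)$. For an independent replicate $\hat d'$,*
$$\rho(\hat d,\hat d')\asymp_p\begin{cases}K^{4/3}n^{-1/3}=o(K^{-1}),&\text{if $K$ is admissible and }K^7\log^{12}K=o(n),\\ K^{-1},&\text{if }\liminf K/n^{1/7}>0.\end{cases}$$

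In the second case, the disagreement is of the order produced by moving every threshold by a full step. The regret gives no sign of this change.

### 3.2 Confidence Interval Algorithm

The law of $\eta$ is symmetric, so the fitted thresholds are asymptotically median unbiased. We can therefore use the convex hull method of Kuchibhotla et al. (2024).

**Algorithm 1.**

- *Step 1.* Split the sample into $M$ groups of equal size.
- *Step 2.* In each group separately, cross-fit the scores and maximize $\hat V_n$ over $\mathcal D_K$, using the same $K$.
- *Step 3.* Record the threshold of the $j$th edge of each fitted staircase. If a fit is not a staircase, record an arbitrary number.
- *Step 4.* Report the interval from the smallest to the largest recorded number.

**Theorem 3.** *Fix $M\ge2$ and $\alpha\in(0,1/2)$. Assume the conditions of Theorem 2, with Assumption 3 holding in each group. Uniformly over $\alpha\le j/N\le1-\alpha$, the interval covers $z_j^*$ with probability tending to $1-2^{1-M}$, and its length is $O_p(K^{4/3}n^{-1/3})$.*

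Randomizing between $M=5$ and $M=6$ gives the 95% level. The algorithm can be run in the original units, and it estimates neither the normal form nor a Hessian.

## 4 Discussion

With two covariates, value search attains the best regret in the class, to first order, with almost $n^{1/4}$ thresholds. It reproduces the thresholds only up to about $n^{1/7}$. Choosing the size of a list by its value alone can therefore give a rule whose cut-offs should not be interpreted. At the sample size $n=9697$ analyzed by Cheng and Yang (2024), $n^{1/7}$ is about 3.7. The constants are unspecified, however, and we report no numerical study.

Several questions remain. Theorem 2 is restricted to two covariates and admissible $K$, and it leaves a logarithmic window below $n^{1/7}$. It approximates the law of the errors for each $K$ but does not assert that the chain converges as $K\to\infty$. We do not claim that Theorem 1 is sharp for $l\ge3$. Finally, our lower bounds concern exact value search. They do not exclude more stable estimators that use the smoothness of $\tau$ and $f$.

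# Supplementary Material

Section A proves Theorem 1. Section B studies the Gaussian chain. Section C proves Theorem 2, and Section D proves Corollary 1 and Theorem 3.

## A Proof of Theorem 1

### A.1 Empirical process bounds

Write $\mathbb G(g)=(\mathbb P_n-P)\{\Gamma g(X)\}$. Then
$$\hat V_n(d)-\hat V_n(d')=\mathbb G(d-d')-R(d)+R(d')+\mathbb P_n(\hat\Gamma-\Gamma)(d-d'). \tag{2}$$
Let $v\ge K\log n/n$. In this subsection, suprema are over $d,d'\in\mathcal D_K$ with $\rho(d,d')\le v$. For a fixed function $\xi$ with $|\xi|\le a$,
$$E\sup|(\mathbb P_n-P)\xi(d-d')|\le Ca\sqrt{vK\log n/n}, \tag{3}$$
and the same holds with $|d-d'|$ in place of $d-d'$. Indeed, symmetrization and the count of labelings give the bound $Ca\sqrt{(v+\bar v)K\log n/n}$, where $\bar v=E\sup\big|(\mathbb P_n-P)|d-d'|\big|$. Applying this to $\bar v$ itself gives $\bar v\le Cv$.

We may assume that Assumption 3 holds with deterministic bounds, by replacing each fold's estimates with the truth on an event of vanishing probability. Given the training folds, $|\hat\Gamma-\Gamma|\le C(a_e+a_\mu)$ and $|E(\hat\Gamma-\Gamma\mid\tilde X)|\le Ca_ea_\mu$. So (3), applied in each fold, gives
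$$E\sup|\mathbb P_n(\hat\Gamma-\Gamma)(d-d')|\le o(1)\left\{vn^{-3/7}+\sqrt{v/(n\log n)}\right\} \tag{4}$$
uniformly in $v$.

### A.2 Sliding along the boundary

Under Assumption 4, let $\phi_s(x)=x+s(\beta_2,-\beta_1,0,\dots,0)^{\rm T}$. Under Assumption 5, let $\phi_s(x)=(\psi_s(x_1),\psi_s(x_2))$, where $\psi_s$ is the flow of a nonzero, nonnegative smooth vector field with compact support in $(0,1)$. In both cases, let $\phi^1_s$ move only the first coordinate, and put $d^s=d\circ\phi_s$. The map $d\mapsto d^s$ preserves $\mathcal D_K$ and fixes $d^{\rm opt}$. For $|s|\le2$ we have the following facts.

**(F1)** $R(d^s)+R(d^{-s})\le(2+Cs^2)R(d)$.

**(F2)** The laws of $(\phi_sX,\omega)$ and $(\phi_s^1X,\omega)$ have densities between $e^{-C|s|}$ and $e^{C|s|}$ with respect to the law of $(X,\omega)$. Also $\|\phi_sx-x\|\le C|s|$.

**(F3)** $\rho(d^{\rm opt}\circ\phi^1_s,d^{\rm opt})\ge c$ for $s\in[1,2]$.

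For (F1), a change of variables gives
$$R(d^s)=\int J_s|\tau|f\,I(d\neq d^{\rm opt}),\qquad J_s=\frac{(\tau f)\circ\phi_{-s}}{\tau f}\det D\phi_{-s}.$$
Under Assumption 4, the linear factor of $\tau$ cancels in this ratio. Under Assumption 5, it leaves a smooth divided difference of $\psi_{-s}$. In both cases $J_0=1$ and $\partial_s^2J_s$ is bounded, which proves (F1). Fact (F2) follows from the Lipschitz bounds on $\log f$ and $\log p$. Fact (F3) holds because $\phi^1_s$ moves the boundary.

**Lemma 1.** *If $r_0$ is small enough, $d\in\mathcal D_K$ and $R(d)\le r_0$, then $\rho(d^s,d)\ge cs$ for $0<s\le c/K$.*

*Proof.* Let $S$ be the set of $x$ for which no threshold of $d$ on the second covariate separates $x_2$ from $(\phi_sx)_2$. The density of $X_2$ is bounded, being log-Lipschitz under Assumption 4. Hence $P(S^c)\le CKs$. The set $S$ is invariant under $\phi^1$, and $d^s=d\circ\phi^1_s$ on $S$.

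Put $k=\lceil1/s\rceil$. Telescoping over $k$ steps and using (F2),
$$P\{X\in S,\ d(\phi^1_{ks}X)\ne d(X)\}\le Ck\,\rho(d^s,d).$$
By (F2) and (F3), the left side is at least $c-C\rho(d,d^{\rm opt})-CKs$. Finally, $\rho(d,d^{\rm opt})\le P(|\tau|\le\sqrt{r_0})+\sqrt{r_0}$, which tends to zero with $r_0$. ∎

### A.3 Completion of the proof

We shift in both directions to cancel first-order terms, as in Pfister (1981). We then compare the cost of the shift with the random fluctuation that it creates, in the spirit of Aizenman and Wehr (1990).

Write $r=r_n\le1$ and $t=t_n$. The hypotheses give
$$tK\le1,\qquad nt^3r^2\le1,\qquad t\le n^{-1/7},\qquad K\log n=o(nt). \tag{5}$$
Fix $\epsilon\in(0,1)$. By the triangle inequality, it suffices to bound $P(\hat d\in\mathcal B)$, where
$$\mathcal B=\{d\in\mathcal D_K:R(d)\le r,\ \rho(d,d_0)\le2\epsilon t\}$$
and $d_0=d_{0,n}$ is an arbitrary member of $\mathcal D_K$ with $R(d_0)\le r$. For small $|s|$, define
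$$\Psi(s)=\sup_{d\in\mathcal B}\{\mathbb G(d^s-d_0^s)-R(d^s)\}.$$

*Variance.* By (F2), $\rho(d^s,d_0^s)\le C\epsilon t$ on $\mathcal B$. The Efron–Stein inequality, (3) and (5) give
$$\operatorname{Var}\Psi(s)\le\frac Cn\Big(\sup_{\mathcal B}P|d^s-d_0^s|+E\sup_{\mathcal B}\mathbb P_n|d^s-d_0^s|\Big)\le\{C\epsilon+o(1)\}\frac tn. \tag{6}$$

*Mean.* In $\Psi(s)$, replace $\gamma(X,\omega)$ by $\gamma(\phi_sX,\omega)$. By (3) and $tK\le1$, this changes the mean by at most $C|s|\sqrt{\log n/n}$. The random part is now the centered empirical process of $\gamma\cdot(d-d_0)$ for a sample from the law $P_s$ of $(\phi_sX,\omega)$.

By (F2), $P_s=(1-\pi)P+\pi P'$ for $\pi=C|s|$ and some law $P'$. Generate this sample from a $P$-sample by replacing each point, with probability $\pi$, by a draw from $P'$. Given the $P$-sample, the new centered process has mean $(1-\pi)\mathbb G(d-d_0)$. Jensen's inequality and (3) yield
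$$E\Psi(s)\ge E\sup_{\mathcal B}\{\mathbb G(d-d_0)-R(d^s)\}-C|s|\sqrt{\log n/n}.$$
Add the same bound for $-s$, use a common $d$ in both suprema, and apply (F1):
$$E\{2\Psi(0)-\Psi(s)-\Psi(-s)\}\le Cs^2r+C|s|\sqrt{\log n/n}. \tag{7}$$

*Choice of shifts.* Let $g_s=d_0^s+d_0^{-s}-2d_0$. Since $d_0$ is binary, $P|g_s|=\rho(d_0^s,d_0)+\rho(d_0^{-s},d_0)$. This is continuous in $s$ and vanishes at zero. Fix an integer $J$ and a small $\theta>0$, and put $v_j=\theta^jt$ for $1\le j\le J$. By Lemma 1, there are $0<s_j\le Cv_j$ with $P|g_{s_j}|=v_j$. Set
$$T_j=\sqrt{n/v_j}\ \mathbb G(g_{s_j}).$$
The variances of the $T_j$ lie in $[c,C]$, and the covariances of distinct $T_j$ are at most $C\sqrt\theta$ in absolute value. Since $nt\to\infty$, Lyapunov's theorem shows that every subsequential limit of $(T_1,\dots,T_J)$ is centered Gaussian.

Suppose that $\hat d\in\mathcal B$. For every $d\in\mathcal B$, we have $\hat V_n(d^{\pm s_j})\le\hat V_n(\hat d)$ and $\rho(d^{\pm s_j},\hat d)\le Ct$. By (2), (4) and (5),
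$$\mathbb G(d_0^{\pm s_j})+\Psi(\pm s_j)\le\mathbb G(d_0)+\Psi(0)+o_p(\sqrt{t/n}).$$
Add these two inequalities and use (5)–(7). This gives
$$T_j\le C\theta^{3/2}+\xi_j+o_p(1),\qquad\text{where}\quad E\xi_j^2\le C\epsilon\theta^{-J}+o(1).$$
By Chebyshev's inequality,
$$\limsup_nP(\hat d\in\mathcal B)\le CJ\epsilon\theta^{-J-2}+\sup P(T_j^\infty\le C\theta\text{ for all }j).$$
The supremum is over centered Gaussian vectors $T^\infty$ satisfying the variance and covariance bounds above. It tends to $2^{-J}$ as $\theta\to0$. Let $\epsilon\to0$, then $\theta\to0$, and then $J\to\infty$. ∎

## B The Gaussian Chain

Let $\mathcal N_\epsilon=\{h:Z(h)\ge\max Z-\epsilon\}$.

**Lemma 2.** *The following hold uniformly over $N\ge2$ and over $\sigma_i$ in a fixed compact subset of $(0,\infty)$.*

*(a) $E\|\eta\|_\infty\le C$, and $E\sup_{h\in\mathcal N_\epsilon}\|h-\eta\|_\infty\to0$ as $\epsilon\to0$.*

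*(b) The law of $\eta$ is symmetric. If $\alpha\le j/N\le1-\alpha$, then $\sup_xP(|\eta_j-x|\le\epsilon)\le C_\alpha\sqrt\epsilon$.*

*(c) $m_K\asymp\log N$ and $\operatorname{Var}(\max Z)\le C$. As $N\to\infty$, $\sup_{h\in\mathcal N_1}\big|\tfrac12\|h\|_*^2-m_K/3\big|=o_p(\log N)$.*

*Proof.* For a positive definite matrix $Q$, let
$$F_Q(b)=\max_h\{W(h)-\tfrac12h^{\rm T}Qh+b^{\rm T}h\},$$
with maximizer $\eta_Q(b)$. The maximizer is almost surely unique (Kim and Pollard, 1990, Lemma 2.6). It has all moments, because $\sup_x|B_i(x)|/(1+|x|)$ does.

Completing the square and using the stationary increments of $W$ gives
$$EF_Q(b)=EF_Q(0)+\tfrac12b^{\rm T}Q^{-1}b,\qquad \eta_Q(b)\overset d=\eta_Q(0)+Q^{-1}b. \tag{8}$$
This is the standard tilt symmetry; see Pimentel (2014) and Dembin et al. (2025).

For $p=2,4$, the Gaussian Poincaré inequality in $L^p$ gives
$$\big\|F_Q(b)-F_Q(0)-\tfrac12b^{\rm T}Q^{-1}b\big\|_{L^p}\le C\Big\|\Big(\frac1N\sum_i|\eta_{Q,i}(b)-\eta_{Q,i}(0)|\Big)^{1/2}\Big\|_{L^p}. \tag{9}$$
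To see this, restrict $h$ to a finite grid. The difference of the maxima is then a Lipschitz function of finitely many standard normals, with squared gradient $N^{-1}\sum_i\sigma_i^2|\eta_{Q,i}(b)-\eta_{Q,i}(0)|$. Refine and enlarge the grid, using uniqueness and dominated convergence. In the same way, $\operatorname{Var}F_Q(0)\le CN^{-1}\sum_iE|\eta_{Q,i}(0)|$.

Let $Q_0$ be the matrix of $\|\cdot\|_*^2$, and write $F=F_{Q_0}$. The inverse $G=Q_0^{-1}$ has entries $G_{jk}=(j/N)(1-k/N)$ for $j\le k$. By the definition of $F$,
$$b^{\rm T}h\le F(b)-F(0)+\epsilon\qquad\text{for }h\in\mathcal N_\epsilon. \tag{10}$$

*(a)* Put $\bar\eta=\max_j\|\eta_j\|_{L^4}$. If $b^{\rm T}Gb\le1$, then $\|Gb\|_\infty\le1$. So (8) and (9) give
$$\|F(b)-F(0)\|_{L^4}\le C(1+\bar\eta)^{1/2}.$$
Taking $b=\pm\mathbf e_j$, the $j$th unit vector, in (10) shows that $\bar\eta\le C(1+\bar\eta)^{1/2}$. Hence $\bar\eta\le C$, and also $\operatorname{Var}F(0)\le C$.

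Identify $h$ with its linear interpolation on $[0,1]$, so that $\|h\|_*^2=\int_0^1h'^2$. The functional $h\mapsto\{h(x)-h(y)\}/|x-y|^{1/2}$ corresponds to a vector $b$ with $b^{\rm T}Gb\le1$. By (10),
$$\Big\|\sup_{h\in\mathcal N_1}|h(x)-h(y)|\Big\|_{L^4}\le C|x-y|^{1/2}.$$
Dyadic chaining now gives $E\sup_{\mathcal N_1}\sup_x|h(x)-h(2^{-k}\lfloor2^kx\rfloor)|\le C2^{-k/4}$. The case $k=0$ bounds $E\|\eta\|_\infty$.

Next, apply (8) and (10) to the functionals $h\mapsto\pm\sqrt\epsilon\,h(x)$:
$$E\Big\{\sup_{\mathcal N_\epsilon}h(x)-\inf_{\mathcal N_\epsilon}h(x)\Big\}\le3\sqrt\epsilon. \tag{11}$$
Therefore $E\sup_{\mathcal N_\epsilon}\|h-\eta\|_\infty\le C(2^k\sqrt\epsilon+2^{-k/4})$ for every $k$ and every $\epsilon\le1$.

*(b)* Symmetry holds because $Z(-\cdot)$ has the law of $Z$. For $\epsilon\le1$, take $b=(2\epsilon/N)\mathbf 1$, so that $(Gb)_j=\epsilon(j/N)(1-j/N)$. Adding $b^{\rm T}h$ to $Z$ gives $B_i$ the drift $2\epsilon/(\sigma_i\sqrt N)$. On $[-1/\epsilon,1/\epsilon]$, the Cameron–Martin formula bounds the total Kullback–Leibler divergence by $C\epsilon$.

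By (a) and (8), each of the two maximizers lies in $[-1/\epsilon,1/\epsilon]^K$ except with probability $C\epsilon$. By Pinsker's inequality, the laws of $\eta$ and $\eta+Gb$ are within $C\sqrt\epsilon$ in total variation. Hence
$$P\{x-(Gb)_j<\eta_j\le x\}\le C\sqrt\epsilon\qquad\text{for all }x.$$

*(c)* Let $j=\lfloor N/2\rfloor$ and $F^0=\max\{Z(h):h_j=0\}$. This constraint splits the chain into two chains with $j$ and $N-j$ gaps. By Brownian scaling, $EF^0$ is the average, with weights $j/N$ and $1-j/N$, of their expected maxima in their own normalizations. A chain with one gap has maximum zero. Repeated halving therefore proves $m_K\asymp\log N$ once we show that
$$c\le E\{F(0)-F^0\}\le C.$$

For the lower bound, $F(0)-F^0\le\epsilon$ means that $\mathcal N_\epsilon$ contains a point with $h_j=0$. By (11) and (b), this event has probability at most $3\epsilon^{1/4}+P(|\eta_j|\le\epsilon^{1/4})$. That is at most $1/2$ for a small fixed $\epsilon$.

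For the upper bound, let $Q_\nu=Q_0+\nu\mathbf e_j\mathbf e_j^{\rm T}$. As $\nu\to\infty$, $F_{Q_\nu}(0)\to F^0$. By the envelope theorem,
$$F(0)-F^0=\frac12\int_0^\infty\eta_{Q_\nu,j}(0)^2\,d\nu. \tag{12}$$
The entries of $Q_\nu^{-1}\mathbf e_j=G\mathbf e_j/(1+\nu G_{jj})$ lie in $[0,a]$, where $a=1/(4+\nu)$.

The off-diagonal entries of $Q_\nu$ are nonpositive, so the objective is supermodular. Comparing two maximizers with their coordinatewise maximum and minimum, and using uniqueness, gives $\eta_{Q_\nu}(\lambda\mathbf e_j)\ge\eta_{Q_\nu}(0)$ for $\lambda>0$. By (8), each coordinate of this nonnegative difference has mean at most $\lambda a$. Hence (9) gives
$$\|F_{Q_\nu}(\lambda\mathbf e_j)-F_{Q_\nu}(0)\|_{L^2}\le\lambda^2a+C\sqrt{\lambda a}.$$
The difference inside the norm is at least $\lambda\eta_{Q_\nu,j}(0)$. Taking $\lambda=a^{-1/3}$ and using symmetry, we obtain $E\eta_{Q_\nu,j}(0)^2\le C(4+\nu)^{-4/3}$. So (12) has bounded mean.

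Finally, Brownian scaling gives $F_{\kappa Q_0}(0)\overset d=\kappa^{-1/3}F(0)$. For fixed $\kappa>0$ and all $h\in\mathcal N_1$,
$$(\kappa-1)\tfrac12\|h\|_*^2\ge F(0)-F_{\kappa Q_0}(0)-1=(1-\kappa^{-1/3})m_K+O_p(1).$$
Divide by $m_K$, let $N\to\infty$, and then let $\kappa\to1$ from each side. ∎

## C Proof of Theorem 2

Write $\ell=1/N$, $L=\log N$, $\delta=\delta_n$ and $\Delta=\Delta_n$. Then $\Delta=\ell^2\delta^2=\sqrt{\delta/n}$. The growth condition on $K$ is equivalent to
$$N\delta L^4\to0. \tag{13}$$

### C.1 The population problem

A constant label on the square $(a,a+g]^2$ misclassifies one of its two triangles. By (1), $w(x)=1+(x_2-x_1)w_1(x)$ on $[0,1]^2$, with $w_1$ smooth. The two possible costs are therefore
$$S_\pm(a,g)=g^3/6+g^4T_\pm(a,g),\qquad T_\pm(a,0)=\pm w_1(a,a)/12, \tag{14}$$
where $T_\pm$ are smooth. Also $S_\pm\ge cg^3$. For admissible $K$, the signs along a staircase alternate, so the equally spaced staircase has regret $\ell^2/6+O(\ell^4)$.

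**Lemma 3.** *We have $\inf_{\mathcal D_K}R=\{1+o(1)\}\ell^2/6$. There is also $\epsilon_0>0$ with the following property for large admissible $K$. If $d\in\mathcal D_K$ and $R(d)\le\ell^2/6+\epsilon\ell^3$ with $0\le\epsilon\le\epsilon_0$, then $d$ is a staircase $d_z$ and*
$$\sum_{i=0}^K\{N(z_{i+1}-z_i)-1\}^2\le C(\epsilon+\ell^{1/2}).$$

*Proof.* Consider $d\in\mathcal D_K$ with $R(d)\le\ell^2$. List its thresholds in $(0,1)$ on both covariates in increasing order, counting a value twice if it is used for both. Pad the list with zeros to obtain $z_1\le\dots\le z_K$. Put $g_i=z_{i+1}-z_i=\ell(1+y_i)$.

The rule is constant on every rectangle $(z_i,z_{i+1}]\times(z_k,z_{k+1}]$. Let $s_i\in\{-1,1\}$ indicate the triangle misclassified in the $i$th diagonal square, with an arbitrary choice if $g_i=0$. Let $M$ count the misclassified off-diagonal rectangles whose sides are both at least $\ell/2$. Then
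$$R(d)\ge\sum_iS_{s_i}(z_i,g_i)+cM\ell^3. \tag{15}$$
In particular, $\max_i g_i\le C\ell^{2/3}$. Since $\sum_i y_i=0$ and $y_i\ge-1$,
$$\sum_ig_i^3=\ell^2+\ell^3D,\qquad D=\sum_iy_i^2(3+y_i)\ge\sum_i(y_i^2+|y_i|^3).$$
Hence $R(d)\ge(1-C\ell^{2/3})\ell^2/6$. One of $K$ and $K-1$ is admissible, so the first assertion follows.

Now assume the hypothesis of the second assertion. We have $\sum_i g_i^4\le C\ell^3(1+D\max_i g_i)$, so (14) and (15) give $D\le C$. Thus the $y_i$ are bounded, $\sum_i|y_i|\le C\sqrt N$, and at most $C$ gaps are shorter than $\ell/2$.

Suppose that $s_{i-1}=s_i$ and that both gaps are at least $\ell/2$. Only one covariate has a threshold at $z_i$, so $d$ is constant on $(z_{i-1},z_{i+1}]^2$. One of the two off-diagonal rectangles of this block is then misclassified. It follows that the signs fail to alternate at most $M+C$ times. Summation by parts gives $|\sum_is_iw_1(z_i,z_i)|\le C(M+1)$. Therefore
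$$\Big|\sum_ig_i^4T_{s_i}(z_i,g_i)\Big|\le C\ell^4(M+\sqrt N).$$
Substituting into (15) yields $D+M\le C(\epsilon+\ell^{1/2})$.

For small $\epsilon_0$ and large $K$, all gaps exceed $\ell/2$ and $M=0$, so the signs alternate. Thus $d$ is a staircase on the unit square. All $K$ thresholds are used there, so $d$ is the same staircase on the whole rectangle. The staircase other than $d_z$ misclassifies an outside strip of width at least $\ell/2$ and fixed length, at cost at least $c\ell$. Hence $d=d_z$. ∎

Let $\mathcal Z$ be the convex set of $z$ with $|Ng_i-1|\le1/2$ for all $i$. Differentiate (14) twice, and use $\sum_i(u_{i+1}-u_i)^2=\ell\|u\|_*^2$ and $\sum_iu_i^2\le N\|u\|_*^2$. For $z\in\mathcal Z$, this gives
$$u^{\rm T}\nabla_z^2R(d_z)u=\sum_ig_i(u_{i+1}-u_i)^2+O(\ell^3\|u\|_*^2).$$
So $R(d_z)$ is strictly convex on $\mathcal Z$ for large $K$. Lemma 3 with $\epsilon=O(\ell)$ shows that its minimizer $z^*$ gives the unique optimum in $\mathcal D_K$, and that $\max_i|Ng_i^*-1|\le C\ell^{1/4}$. In particular, $z^*$ is interior to $\mathcal Z$. For $z^*+u\in\mathcal Z$, Taylor's theorem gives
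$$R(d_{z^*+u})-R(d_{z^*})\ge\ell^2\|u\|_*^2/8, \tag{16}$$
$$R(d_{z^*+u})-R(d_{z^*})=\tfrac12\ell^2\|u\|_*^2\{1+O(\ell^{1/4}+N\|u\|_\infty)\}. \tag{17}$$

### C.2 Localization

For this paragraph, assume only that $K\to\infty$ and $K^4\log n=o(n)$. Let $d_1$ be the equally spaced staircase with $K$ thresholds, or with $K-1$ if $K$ is inadmissible. By (1), $\rho(d,d^{\rm opt})\le C\sqrt{R(d)}$. For $r\ge R(d_1)$, (3) and (4) bound the expected supremum of the random terms in (2), over $R(d)\le2r$ and with $d'=d_1$, by
$$C\big\{r^{1/4}\sqrt{K\log n/n}+r^{1/2}n^{-3/7}\big\}.$$
Markov's inequality on dyadic shells in $r$ shows that $R(\hat d)\le2R(d_1)$ with probability tending to one. Using the bound once more,
$$R(\hat d)\le R(d_1)+O_p\big(\sqrt{\log n/n}+K^{-1}n^{-3/7}\big). \tag{18}$$

Under the conditions of Theorem 2, the remainder in (18) is $o_p(\ell^3)$. By Lemma 3, $\hat d=d_{\hat z}$ with $\hat z\in\mathcal Z$, with probability tending to one.

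We next need a bound sharper than (3). The unit Sobolev ball $\{h:h(0)=0,\ \int_0^1h'^2\le1\}$ has sup-norm entropy at most $C/\epsilon$ (Birman and Solomjak, 1967). Hence $\{u\in\mathbb R^K:\|u\|_*\le U\}$ has sup-norm entropy $H(\epsilon)\le CU/\epsilon$. Subdividing cubes gives $H(\epsilon)\le CN\log\{3U/(N\epsilon)\}$ for $\epsilon\le U/N$. Consequently,
$$\int_0^U\sqrt{1+H(\epsilon)}\,\epsilon^{-1/2}\,d\epsilon\le CL\sqrt U. \tag{19}$$

If $z,z'\in\mathcal Z$ and $\|z-z'\|_\infty\le\epsilon$, the two staircases differ only within sup-distance $\epsilon$ of the edges of $d_z$. This neighborhood has probability at most $C\epsilon$. Let $S$ be a fixed set, and suppose that the parts of these neighborhoods in $S$ have probability at most $C\chi\epsilon$, for $\epsilon\le U$ and $\|z-z^*\|_*\le U$. An $\epsilon$-net then gives brackets of $L^2$ size $C\sqrt{\chi\epsilon}$.

For a uniformly bounded class with $L^2$ radius $a$ and bracketing integral $J$, the expected supremum of $|\mathbb P_n-P|$ is at most $C\{J/\sqrt n+J^2/(na^2)\}$ (van der Vaart and Wellner, 1996, Lemma 3.4.2). With (19), this gives
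$$E\sup_{z\in\mathcal Z,\ \|z-z^*\|_*\le U}\big|\mathbb G\{I_S(d_z-d_{z^*})\}\big|\le C\big(L\sqrt{\chi U/n}+L^2/n\big). \tag{20}$$

Take $S$ to be the whole rectangle and $\chi=1$. By (13),
$$\delta Ln^{-3/7}/\Delta=(N^7L^{21/2}/n)^{2/21}\to0. \tag{21}$$
On the shell $2^k\delta L<\|z-z^*\|_*\le2^{k+1}\delta L$, the loss (16) is at least $c4^kL^2\Delta$. By (4), (20) and (21), the random terms in (2) have expected supremum at most $C(2^{k/2}L^{3/2}+2^k)\Delta$. Summing Markov's inequality over $k\ge0$, we obtain
$$P(\|\hat z-z^*\|_*>\delta L)\to0. \tag{22}$$

### C.3 Gaussian approximation

We construct a coupling for which
$$\sup_{\|h\|_*\le L}\left|\frac{\hat V_n(d_{z^*+\delta h})-\hat V_n(d_{z^*})}{\Delta}-Z(h)\right|=o_p(1). \tag{23}$$
Put $U=\delta L$ and $\vartheta=\ell^{1/4}+NU$. By (13), $\vartheta L^2\to0$. So by (17), the deterministic part of (2), divided by $\Delta$, is $-\|h\|_*^2/2+o(1)$ uniformly. The nuisance part is $o_p(\Delta)$ by (4) and (21). It remains to treat $\mathbb G$.

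*Removing the corners.* The $i$th edge of $d_{z^*}$ has one coordinate equal to $z_i^*$, while the other runs from $z_{i-1}^*$ to $z_{i+1}^*$. Place a square of half-width $U$ at each endpoint of each edge, and let $S$ be the union of these squares. Then (20) applies with $\chi=NU$. The contribution of $S$ is
$$O_p\big(\Delta L^2\sqrt{N\delta}+L^2/n\big)=o_p(\Delta).$$
The rest of the $U$-neighborhood of the edges consists of $K$ disjoint strips. On strip $i$, the function $d_{z^*+\delta h}-d_{z^*}$ equals $\pm\{I(x_k\le z_i^*+\delta h_i)-I(x_k\le z_i^*)\}$, where $x_k$ is the covariate of clause $i$. It vanishes outside the strips and $S$.

*Making the strips independent.* The strips have total probability $\pi\le CU\to0$. The total variation distance between $\mathrm{Bin}(n,\pi)$ and $\mathrm{Poisson}(n\pi)$ is at most $\pi$ (Barbour and Hall, 1984). We may therefore replace the observations in the strips by a Poisson process with the same mean measure.

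Their contribution to $\mathbb G/\Delta$ is then $N^{-1/2}\sum_iY_i(h_i)$. The $2K$ one-sided processes $x\mapsto Y_i(\pm x)$, $0\le x\le L$, are independent and centered, and have independent increments. Their jumps are at most $C\lambda$, where $\lambda^2=N/(n\delta)$. Each strip has length $2\ell\{1+O(\vartheta)\}$, $|z_i^*-i/N|\le C\ell^{1/4}$, and $q$ is Lipschitz and bounded below. Hence the variance rates are
$$\tilde\sigma_i^2(x)=\sigma_i^2\{1+O(\vartheta)\}.$$

*Coupling.* We use Sakhanenko's inequality (see Shao, 1995). Independent centered variables $\xi_k$ can be coupled with independent centered normals $\xi_k'$ of the same variances so that
$$E\max_m\Big|\sum_{k\le m}(\xi_k-\xi_k')\Big|^4\le C\sum_kE\xi_k^4.$$
Cut $[0,L]$ into intervals of length of order $\lambda^2$. The Poisson count on each interval has bounded mean. So the increments of $Y_i$, and its oscillations within the intervals, have fourth moments $O(\lambda^4)$. The same is true of the corresponding Gaussian process. We obtain independent two-sided Brownian motions with
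$$E\sup_{|x|\le L}\Big|Y_i(x)-\int_0^x\tilde\sigma_i\,dB_i\Big|\le C(L\lambda^2)^{1/4}.$$
After summing over $i$ and dividing by $\sqrt N$, the expected error is at most
$$C(N^2L\lambda^2)^{1/4}=C(LN^{5/3}n^{-2/3})^{1/4}\to0.$$

Finally, the Gaussian process $N^{-1/2}\sum_i\int_0^{h_i}(\tilde\sigma_i-\sigma_i)\,dB_i$ has increment variances at most $C\vartheta^2\|h-h'\|_\infty$. By Dudley's inequality and (19), its expected absolute supremum over $\|h\|_*\le L$ is $O(\vartheta L^{3/2})=o(1)$. This proves (23).

### C.4 Conclusion

Let $\hat h=(\hat z-z^*)/\delta$. By (22) and Lemma 2(c), both $\hat h$ and $\eta$ lie in the ball $\|h\|_*\le L$ with probability tending to one. So (23) gives $Z(\hat h)\ge\max Z-o_p(1)$.

Part 1 now follows from Lemma 2(a). Part 2 follows from part 1 and Lemma 2(a,b). Part 3 follows from (17), (23) and Lemma 2(c). ∎

## D Proofs of Corollary 1 and Theorem 3

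*Corollary 1.* The remainder in (18) is $o_p(K^{-2})$. Together with Lemma 3, this proves the statement about regret. In particular, $R(\hat d)\le K^{-2}$ with probability tending to one.

Apply Theorem 1 with $r_n=K^{-2}$, conditionally on $\hat d'$. Here $t_n=\min\{K^{-1},K^{4/3}n^{-1/3}\}$, which gives both lower bounds. The first upper bound follows from Theorem 2 and $\rho(d_z,d_{z'})\le C\|z-z'\|_\infty$. The second follows from $\rho(d,d^{\rm opt})\le C\sqrt{R(d)}$. ∎

*Theorem 3.* Theorem 2 applies in each group with the same $z^*$. By its first part and Lemma 2(b), the probabilities that a group's estimate lies strictly above and strictly below $z_j^*$ each tend to $1/2$, uniformly over the stated $j$. The interval misses $z_j^*$ exactly when all $M$ independent estimates lie strictly on one side of it. This event has limiting probability $2^{1-M}$. The length bound follows from part 2 of Theorem 2. ∎
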